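# The Price of Consistent Information Fusion with Social Sensors: A Linear Program for Ordered Models, Uncomputable in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Social sensors decide in sequence, observe all earlier decisions, and may herd. A fusion center can keep them informative by posting a payment for each decision. How much must it pay out to identify the state with error probability $\delta$? We call the coefficient of $\log(1/\delta)$ in the least expected total payment the *price of consistency*. We study it in finite models with positive observation likelihoods.

There are two results. First, suppose the observation matrix is strictly TP2 and the rewards are supermodular and non-degenerate. Then, for any number of states, observations and decisions, the price is given exactly by linear programs over monotone quantizers. Second, without the TP2 assumption, no algorithm approximates the price within any constant factor. For every $R$ there is one fixed model with binary decisions in which it is undecidable whether a given prior has price at most $8$ or at least $R$. In that model, every policy that buys information cheaply makes the public belief run a counter machine. Both results hold under every tie-breaking rule.

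## I. Introduction

A social sensor is a Bayesian agent that combines a private observation with the decisions of its predecessors. A fusion center that relies on such sensors faces two difficulties that physical sensors do not present:

i.) It cannot program the quantizer. It can only offer money, and the sensor chooses what to report.

ii.) What the center learns is public, so learning changes which reports money can buy.

### Paying for Consistency

Bhatt and Krishnamurthy [1] formulated this problem as *controlled information fusion*. For two states, observations and decisions, they showed that incentives can prevent the cascades of [2], [3] and make the public belief consistent. They also bounded the extra discounted cost of doing so, and identified non-binary models as the case their analysis does not reach.

This paper addresses the trade-off behind their work, between money spent and accuracy obtained, in arbitrary finite models. We count the undiscounted payments that the sensors actually receive.

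For physical sensors the answer is classical. If the center chooses freely among finitely many experiments, the least cost of error $\delta$ is asymptotic to $\log(1/\delta)$ times the value of a linear program [4]–[6]. We show that this answer extends to social sensors under strict forms of the order assumptions in [1]. Without the order on observations, nothing computable can replace it.

### Additional Related Literature

Whether unpaid agents learn is studied in [7] for two states and in [8], [9] for more. Chen [9] shows that with several states the answer can depend on the prior. Transfers that implement a discounted social optimum appear in [10]. The closest work on payments is by Brandl, Huang and Jain [11]. For two states and unbounded, tail-regular signals, they obtain efficient learning with arbitrarily small expenditure. Our cost is their notion of expenditure, but our likelihood ratios are bounded and the difficulty comes from having many states.

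Bayesian reasoning on networks is PSPACE-hard [12], and planning in partially observed Markov decision processes is undecidable [13]. Those reductions use the network or the transitions of the hidden state. Here the state never changes, observations are conditionally i.i.d., and everyone sees the whole history.

Our reduction passes through an approximate form of fictitious play [14]. It draws on earlier simulations of machines by piecewise-constant drifts [15], constrained random walks [16] and replicator dynamics [17]. The exact rule "add the column indexed by the smallest coordinate" also underlies the Turing-complete Waterfall Model [18]. Our simulation must, in addition, survive sampling noise and a controller that gains by corrupting it.

### Main Results and Organization

Sec. II gives the model. The paper then has two topics.

(1.) **Exact price in ordered models.** Theorem 1 in Sec. III determines the price under strict TP2 observations and non-degenerate supermodular rewards. Two-stage policies attain it asymptotically.

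(2.) **Uncomputability in general.** Theorem 2 and Corollary 3 in Sec. IV show that dropping TP2 makes the price inapproximable by any algorithm. This holds with two decisions and a scalar incentive.

The proofs are in the Appendix.

## II. Social Learning Model and Fusion Center Objective

### A. Controlled Social Learning Model

The sets $\mathcal X,\mathcal Y,\mathcal A$ of states, observations and decisions are finite, each with at least two elements. The state $x$ is drawn once from a full-support prior $\pi_0$. Given $x$, the observations $y_1,y_2,\dots$ are independent with law $B_x$, where $B_x(y)>0$ for all $y$.

**Social sensor dynamics.** Before sensor $k$ acts, the center publicly posts $p_k\in[0,\infty)^{\mathcal A}$. The sensor combines the public belief $\pi_{k-1}$ with its observation $y$ to form $\eta_y(x)\propto\pi_{k-1}(x)B_x(y)$. It chooses

$$a_k\in\arg\max_a\{U(y,a)+p_k(a)\},\qquad U(y,a)=\sum_x\eta_y(x)\Gamma_{xa},$$

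and receives $p_k(a_k)$. The matrix $\Gamma$ gives its own rewards. Ties follow any commonly known rule, which may be random and may depend on the history and on $y$. The scalar incentives of [1] correspond to $p_k(a)=\delta_ap$ with fixed weights $\delta_a$.

**Public belief dynamics.** Let $M_k(a|y)$ be the resulting decision rule, and let $B_xM_k$ be the law of $a_k$ in state $x$. Then

$$\pi_k(x)\propto\pi_{k-1}(x)\,(B_xM_k)(a_k).$$

The public history $\mathcal F_{k-1}$ includes the offer $p_k$. We write $\mathbb P_x,\mathbb E_x$ for probability and expectation in state $x$.

### B. Fusion Center Objective

A policy specifies the offers, an almost surely finite stopping time $\tau$, and an estimate $\hat x$. Public randomization is allowed. Define

$$V(\delta,\pi_0)=\inf\Big\{\mathbb E\sum_{k\le\tau}p_k(a_k):\ \mathbb P(\hat x\ne x)\le\delta\Big\},\qquad \Lambda=\log\frac1\delta .$$

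The *lower and upper prices of consistency* are

$$K_-(\pi_0)=\liminf_{\delta\to0}\frac{V(\delta,\pi_0)}{\Lambda},\qquad K_+(\pi_0)=\limsup_{\delta\to0}\frac{V(\delta,\pi_0)}{\Lambda}.$$

## III. Price of Consistency in Ordered Models

**Model Assumptions.** Let $\mathcal X,\mathcal Y,\mathcal A$ be linearly ordered.

- **(A1)** $B$ is strictly TP2: all its $2\times2$ minors are positive.
- **(A2)** Each difference $\Gamma_{x,a+1}-\Gamma_{xa}$ is nondecreasing and nonconstant in $x$. Each state has a unique best decision.

Let $\ell(x,a)=\max_b\Gamma_{xb}-\Gamma_{xa}$. For a nondecreasing quantizer $Q:\mathcal Y\to\mathcal A$, put $\ell_x(Q)=\sum_yB_x(y)\ell(x,Q(y))$. With $D$ denoting Kullback–Leibler divergence and $Q$ ranging over these quantizers, define

$$K_x=\min_{n\ge0}\Big\{\sum_Qn_Q\ell_x(Q):\ \sum_Qn_QD(B_xQ\,\|\,B_{x'}Q)\ge1\ \text{ for all }x'\ne x\Big\}.\tag{1}$$

**Theorem 1.** *Under (A1) and (A2), each $K_x$ is positive and finite. For every full-support prior and every tie-breaking rule,*

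$$K_-(\pi_0)=K_+(\pi_0)=\sum_x\pi_0(x)K_x .$$

*Discussion.* Program (1) has the form of Chernoff's, with a sensor's regret as the cost of an experiment. Two facts specific to social learning are needed. Every monotone quantizer can be bought at every belief, and only a bounded amount of expected information can be collected while the public is still undecided. The policy is a two-stage design in the manner of [19].

Paying for truthful reports $a=y$, as in [1], can be wasteful beyond the binary case. Take the $3\times3$ matrix of [1, Sec. VII-D] and $\Gamma_{xa}=-(x-a)^2$. In state $1$, truthful reports cost about $6.9\Lambda$. The quantizer $(1,1,2)$, which pays only for the most surprising observation, costs about $1.3\Lambda$.

## IV. Price of Consistency in General Models

Fix a two-counter machine $\mathcal M$ for which halting from the counters $(m,0)$ is undecidable as a function of $m$. Such a machine exists [20].

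We use two decisions, a distinguished state $0$, and the rewards

$$\Gamma_{x1}=0\ \text{ for all }x,\qquad \Gamma_{02}=-\tfrac12,\qquad \Gamma_{x2}=-1\ \text{ for }x\neq0.\tag{2}$$

These satisfy (A2) when state $0$ is placed last. As in [1], unpaid sensors herd on decision $1$.

### Main Result: (Uncomputability of the Price)

**Theorem 2.** *For every $R>8$ there exist a model with rewards (2) and a positive matrix $B$ with algebraic entries, and a computable sequence of rational full-support priors $\pi^{(m)}$, with the following properties under every tie-breaking rule.*

1. *$K_+$ is finite at every prior.*
2. *If $\mathcal M$ does not halt on $m$, then $K_+(\pi^{(m)})\le8$.*
3. *If $\mathcal M$ halts on $m$, then $K_-(\pi^{(m)})\ge R$.*

*The numbers of states and observations do not depend on $R$ or $m$. The upper bounds use only an incentive in $[0,1]$ for decision $2$.*

**Corollary 3.** *For every $F\ge1$ there is a fixed model in which no algorithm, given a rational full-support prior $\pi_0$, always returns a rational number in $[K_-(\pi_0)/F,\ FK_+(\pi_0)]$.*

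Indeed, for $R>8F^2$ such a number would decide halting.

*Discussion.* Suppose the public is nearly sure of state $0$. An informative offer then makes the sensor almost indifferent, so its decision is settled by the relative weights of the unlikely states. The leading alternative to $0$ therefore determines which experiments are for sale. The proof exploits this in three ways.

(i) Each alternative $j$ in a set $J$ has a cheap experiment, available only while $j$ leads. Buying it changes the log-odds, on average and up to scale and a common shift, by column $j$ of a matrix $A$.

(ii) The matrix $A$ makes the succession of leaders execute $\mathcal M$. The registers grow geometrically, so relative sampling errors are summable.

(iii) The center can interfere by buying other experiments. Each interference moves one further alternative $h$ toward the lead, in proportion to the disturbance it causes. Halting also moves $h$ toward the lead. Once the cheap experiments are lost, evidence against $h$ is very expensive.

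In this model, program (1) taken over *all* quantizers has value below $4$ in state $0$. The large price in part 3 is thus caused by the sensors' freedom to choose their reports.

## V. Conclusion and Future Work

Theorem 1 settles the first-order trade-off between payment and accuracy for ordered models of any size. Theorem 2 shows that no computable solution extends to all finite models, even approximately.

The hard model has a large fixed number of states, uses exact relations among its likelihoods, and is evaluated at priors concentrated on one state. We do not know whether the price is computable for three states or for generic $B$. Our proofs also do not cover discounted costs, or a center charged for offers that are declined.

## Appendix A: Definitions and Preliminaries

For $x\ne x'$ put

$$z_k=\log\frac{\pi_k(x)}{\pi_k(x')},\quad D_k=D(B_xM_k\|B_{x'}M_k),\quad H_k=1-\sum_a\sqrt{(B_xM_k)(a)(B_{x'}M_k)(a)} .$$

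We add superscripts $xx'$ when needed. The next two lemmas are standard.

**Lemma 4.**

(a) *Under $\mathbb P_x$, $e^{-z_k}$ is a martingale and $\mathbb E_x[e^{-z_k/2}\mid\mathcal F_{k-1}]=(1-H_k)e^{-z_{k-1}/2}$.*

(b) *For a finite stopping time $\tau'$, $\ \mathbb E_xz_{\tau'}^+\le z_0+e^{-z_0}+\mathbb E_x\sum_{k\le\tau'}D_k$.*

(c) *A policy with error at most $\delta$ has $\mathbb P_x(z_\tau\le b\Lambda)\le\delta^{1-b}/\pi_0(x)$ for $0<b<1$.*

(d) *Suppose a fixed-length block of uniformly bounded offers is available from every belief, and each pair of states has a fixed position in the block where $H_k\ge c>0$. Then, from any belief, error at most $\delta$ can be reached with payments $O(\Lambda)$, uniformly in the belief.*

*Proof.* Part (a) is Bayes' rule. For (b), $z_k-\sum_{i\le k}D_i$ is a martingale and $z^+\le z+e^{-z}$. Stop at $\tau'\wedge k$ and apply (a) and Fatou's lemma. For (c),

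$$\delta\ge\mathbb E\min\{\pi_\tau(x),\pi_\tau(x')\}=\pi_0(x)\,\mathbb E_x\min\{1,e^{-z_\tau}\}.$$

For (d), the most likely state can be wrong in state $x$ only if some $z^{xx'}\le0$. By (a), the error after $i$ blocks is at most $|\mathcal X|^2(1-c)^i$. ∎

To *finish* will mean to stop at once if $\max_x\pi(x)\ge1-\delta$, and otherwise to apply (d). This guarantees error at most $\delta$.

**Lemma 5.** *Let $Z$ be a martingale with $Z_0=0$ whose conditional variances up to time $k$ sum to at most $CN_k$. Here $N$ is predictable and nondecreasing, with $N_0=0$. Then for $S\ge1$,*

$$\mathbb P\big(|Z_k|>(S+N_k)^{3/5}\text{ for some }k\big)\le16\,CS^{-1/5}.$$

*Proof.* Stop just before $S+N_k$ exceeds $2^{i+1}S$. By Doob's inequality, the stopped martingale exceeds $(2^iS)^{3/5}$ in absolute value with probability at most $2C(2^iS)^{-1/5}$. Sum over $i\ge0$. ∎

## Appendix B: Proofs

### Proof of Theorem 1

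By (A1) and (A2), $U(y,a)$ has strictly increasing differences at every full-support belief. By (A1), the rows of $B$ are strictly ordered at every nontrivial cutoff. Hence each nonconstant monotone quantizer separates all states, and (1) is feasible. Each such quantizer has $\ell_x(Q)>0$, so $K_x>0$.

**Buying a quantizer.** We use the usual single-crossing construction. Fix a belief $\pi$, a state $x$, and a monotone $Q$ with range $b_1<\dots<b_r$. Let $\zeta=\max_{y,a}|U(y,a)-\Gamma_{xa}|$, so that $0<\zeta=O(1-\pi(x))$.

Set $p(b_1)=\ell(x,b_1)+3|\mathcal A|\zeta$. Let $p(b_{i+1})-p(b_i)$ be the average of $U(y,b_i)-U(y,b_{i+1})$ over two observations: the last one mapped to $b_i$ and the first one mapped to $b_{i+1}$. Pay nothing outside the range.

Increasing differences make $Q(y)$ strictly best within the range. The choice of $p(b_1)$ makes $b_1$ strictly better than every unpaid decision. Thus the sensor uses $Q$, and

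$$0\le p(a)\le\ell(x,a)+O(1-\pi(x)).\tag{3}$$

In particular, Lemma 4(d) applies.

**Upper bound.** Fix $\epsilon>0$. Buy a nonconstant quantizer from $\lceil\sqrt\Lambda\rceil$ sensors, and let $\tilde x$ be the most likely state. Let $n$ solve (1) for $\tilde x$. Buy each $Q$ from $\lceil(1+\epsilon)n_Q\Lambda\rceil$ sensors, using (3) with $\tilde x$. Then finish.

In state $x$, with probability tending to one, all $z^{xx'}$ exceed $c\sqrt\Lambda$ after the first stage, for some $c>0$. By Lemma 4(a) and the maximal inequality, they then stay above $c\sqrt\Lambda/2$ with probability tending to one. By the law of large numbers, they exceed $(1+\epsilon/2)\Lambda$ after the second stage, again with probability tending to one.

The exceptional events cost $O(\Lambda)$. By (3), the expected payment in state $x$ is therefore at most $(1+\epsilon)K_x\Lambda+o(\Lambda)$.

**Lower bound.** Let $M$ be any best-response rule. If $y<y'$, every best decision at $y$ is at most every best decision at $y'$. Drawing a decision independently for each $y$ therefore expresses $M$ as a mixture $\sum_Qw_QQ$ of monotone quantizers.

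We first show, with $C$ independent of $M$, that

$$D^{xx'}\le C\,H^{xx''}\qquad\text{for all }x',x''\ne x.\tag{4}$$

The function $G_b(y)=M(\{a\le b\}|y)$ has the form $(1,\dots,1,\alpha,0,\dots,0)$. Put

$$u_b=\min\Big\{\sum_yG_b(y),\ \sum_y(1-G_b(y))\Big\},\qquad u=\max_bu_b .$$

Since $G_b$ interpolates between consecutive cutoffs, (A1) gives $|(B_x-B_{x''})G_b|\ge cu_b$. Either $\{a\le b\}$ or its complement has probability at most $u_b$ in all states. The inequality $(\sqrt p-\sqrt q)^2\ge(p-q)^2/(4\max\{p,q\})$ then gives $H^{xx''}\ge c^2u/8$.

On the other hand, the least $b$ with $\sum_yG_b(y)\ge|\mathcal Y|/2$ has $M(b|y)\ge1-2u$ for every $y$. Convexity and data processing give $D^{xx'}\le2uD(B_x\|B_{x'})$. This proves (4).

Fix $x$ and $\epsilon>0$. Call time $k$ *confident* if $\pi_{k-1}(x)\ge1-\epsilon'$. Let $a^*$ be the best decision in state $x$. For small $\epsilon'$, a decision $a$ taken at a confident time satisfies

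$$p_k(a)\ge U(y,a^*)-U(y,a)\ge(1-\epsilon)\ell(x,a).$$

At any other time, some $x''$ has $\exp(-z^{xx''}_{k-1}/2)\ge\sqrt{\epsilon'/|\mathcal X|}$. Lemma 4(a) gives $\mathbb E_x\sum_kH_ke^{-z_{k-1}/2}\le e^{-z_0/2}$ for each pair. By (4), the non-confident times contribute $O(1)$ to $\mathbb E_x\sum_kD_k^{xx'}$, uniformly over policies.

Let $n_Q$ be the $\mathbb E_x$-expected total weight of $Q$ at confident times up to $\tau$. Lemma 4(b),(c) and convexity give

$$\sum_Qn_QD(B_xQ\|B_{x'}Q)\ge(1-\epsilon-o(1))\Lambda\qquad\text{for all }x'\ne x.$$

The expected payment in state $x$ is at least $(1-\epsilon)\sum_Qn_Q\ell_x(Q)$, and hence at least $((1-\epsilon)^2-o(1))K_x\Lambda$. Average over $x$ and let $\epsilon\to0$. ∎

### Proof of Theorem 2

Step 1 builds a deterministic simulation that tolerates errors. Steps 2 and 3 embed it in a social learning model. Steps 4 and 5 bound the price.

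#### Step 1: A matrix that runs the machine

By splitting instructions, put $\mathcal M$ in the following form. Line $q$ tests a counter $r(q)\in\{1,2\}$ and adds $\iota_r(q)\in\{-1,0,1\}$ to counter $r$, for $r=1,2$. It then moves to $q^0$ if the tested value was zero, and to $q^+$ otherwise. A zero counter is never decremented. The initial line is $q_{\rm in}$, and the halting line loops to itself.

The set $J$ of *modes* consists of data modes $\mathsf D_l$ and control modes $\mathsf C_{q,r,l}$, where $r\in\{0,1,2,3\}$ and $l\in\mathbb Z_5$. *Layer $l$* is the set of control modes with last index $l$. Define

$$\mu_0(q)=2^{20},\qquad \mu_r(q)=2^{20}4^{-\iota_r(q)}\quad(r=1,2),\qquad \mu_3(q)=2^{15}.$$

The $J\times J$ matrix $A$ has the following columns. All unlisted entries, including the diagonal, are zero.

- Column $\mathsf D_l$ is $+1$ on layer $l$ and $-1$ on layer $l+1$.
- Column $\mathsf C_{q,r,l}$ is $-1$ at $\mathsf D_l$ and $\mu_r(q)$ at $\mathsf D_{l-1}$.
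- If $r=0$, that column is also $1$ at the four *marked* modes $\mathsf C_{q,1,l+1}$, $\mathsf C_{q,2,l+2}$, $\mathsf C_{q,3,l+3}$, $\mathsf C_{q^+,0,l+4}$. It is $3$ at all other control modes outside layer $l$.
- If $r=r(q)$, that column is also $4$ on layer $l+4-r$, except that it is $0$ at $\mathsf C_{q^0,0,l+4-r}$.

Given $m$ and a scale $S$, define $v^0\in\mathbb R^J$ as follows. It is $0$ at $\mathsf C_{q_{\rm in},0,0}$ and at $\mathsf D_4$. It is $(4^mS,S,4^mS,S)$ at $\mathsf D_0,\dots,\mathsf D_3$. It is $4^mS/100$ at the remaining control modes.

For $n\in[0,\infty)^J$, put $v(n)=v^0+An$ and $|n|=\sum_jn_j$. Let $f(n)$ be the sum of $n_j$ over control modes with $r=3$. Let $\chi(n)$ be the sum over control modes with $r=0$ and $q$ the halting line. Given $\theta\in(0,1)$, set

$$\mathcal E(n)=\theta(S+f(n))+|n|^{2/3}.$$

An *admissible path* starts at $n=0$. Each step adds some $\alpha\in(0,1]$ to one coordinate $n_j$, subject to the following conditions before the step:

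$$v_j(n)-\min_{i\in J}v_i(n)\le\mathcal E(n),\qquad\chi(n)\le\mathcal E(n).\tag{5}$$

We call $\alpha$ the *use* of mode $j$. An *exact path* starts with $\mathsf C_{q_{\rm in},0,0}$ and always adds $1$ to a minimizer of $v(n)$.

**Lemma 6.** *There is $\theta$, depending only on $\mathcal M$, such that the following hold whenever $S\ge10^4\,16^m\theta^{-3}$.*

(a) *If $\mathcal M$ halts on $m$, there is a finite $N^*$ with $|n|\le N^*$ on all admissible paths.*

(b) *Otherwise, an exact path splits into rounds $t=0,1,\dots$, each consisting of eight runs of a single mode. Throughout round $t$,*

$$S+f(n)\ge2^{14t-15}S,\qquad |n|\le100\cdot2^{21t}4^mS.\tag{6}$$

*Proof.* We divide an admissible path into phases, eight to a round. Each phase has a current mode $j$ and a predecessor $j^-$. The *gap* of mode $i$ is $v_i-v_j$.

Suppose that after $t$ instructions the machine is at line $q$ with counters $c_1,c_2$. Put $l=4t\bmod5$. We show inductively that round $t$ starts with current mode $\mathsf C_{q,0,l}$ and predecessor $\mathsf D_{l-1}$. Let $X_t^r$ be the gap of $\mathsf D_{l+r}$ at that moment, and write

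$$X_t=X_t^0,\qquad F_t=X_t^3,\qquad e_t=5\theta F_t .$$

In this proof, $O$-constants depend only on $A$, and $\approx$ means equality up to $O(e_t)$. The induction hypotheses are as follows.

- **(I1)** $|\log(4^{c_r}X_t^r/X_t)|\le0.05(1-2^{-t})$ for $r=1,2$, and $F_t\le2^{-t}X_t^r$ for $r=0,1,2$.
- **(I2)** The predecessor has gap $\approx0$. All control modes other than the current one have gaps in $[2^{-23}X_t,X_t]$.
- **(I3)** For $s<t$, we have $F_{s+1}\ge2^{14}F_s$ and $2^{19}\le X_{s+1}/X_s\le2^{21}$. Round $s$ added at most $50X_s$ to $|n|$, and between $F_s/2$ and $2F_s$ to $f$.

These hold at $t=0$, and they imply $e_t\ge1$. We assume for now that $\mathcal E(n)\le e_t$ during round $t$, and verify this at the end.

*One phase.* Call a quantity *large* if it is at least $2^{-24}F_t$. For small $\theta$, large quantities dominate all the $O(e_t)$ terms below. Suppose that at the start of a phase:

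- $j^-$ has gap $\approx0$, with $A_{j^-j}\ge1$ and $A_{jj^-}=-1$;
- the gaps $g_i$ of all modes other than $j,j^-$ are large;
- among the modes with $A_{ij}=-1$, one mode $j^+$ has a gap smaller than all the rest by a large amount.

Until a third mode is used, each unit of use of $j$ or $j^-$ raises $v_{j^-}-v_j$ by at least one. By (5), the total use of $j^-$ is thus $O(e_t)$. So after total use $T$ of $j$, each gap is $\approx g_i+A_{ij}T$.

Mode $j$ can be used only while all gaps are at least $-e_t$, so $T\le g_{j^+}+O(e_t)$. A third mode can be used only when its gap is at most $e_t$. All negative entries of $A$ equal $-1$, so that mode must be $j^+$, and then $T\approx g_{j^+}$. Its first use opens the next phase, with predecessor $j$. Changing the current mode shifts the gaps by $O(e_t)$.

*One round.* Entries of a column of $A$ differ by at most $4$ within a layer. By (I3) and the choice of $v^0$, gaps within a layer therefore differ by at most $X_t/100$ at the start of the round.

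The first phase lasts $\approx X_t$. It raises all layers other than $l$ by at least $X_t-O(e_t)$. It leaves each marked mode below the rest of its layer by at least $1.9X_t$. The phases consequently occur in the order

$$\mathsf C_{q,0,l},\ \mathsf D_l,\ \mathsf C_{q,1,l+1},\ \mathsf D_{l+1},\ \mathsf C_{q,2,l+2},\ \mathsf D_{l+2},\ \mathsf C_{q,3,l+3},\ \mathsf D_{l+3}.$$

To check this, note that control phase $r$ lasts $\approx X_t^r\le1.06X_t$. It gives its predecessor $\mathsf D_{l+r-1}=\mathsf D_{l+4+r}$ the large gap

$$X_{t+1}^r\approx\mu_r(q)X_t^r,\tag{7}$$

which is kept, up to $O(e_t)$, for the rest of the round. Each data phase lowers a layer that no earlier data phase of the round has changed. That layer has gaps between $0.9X_t$ and $9X_t$, so the duration lies in this range. The phase raises the layer just used by the same amount. Hence the conditions for one phase hold each time.

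It remains to identify the mode that follows the eighth phase. Relative to the common rise of layer $l+4$, the mode $\mathsf C_{q^+,0,l+4}$ has been lowered by $\approx2X_t$. The mode $\mathsf C_{q^0,0,l+4}$ has been lowered by $\approx4X_t^{r(q)}$. If the two modes coincide, these amounts add. By (I1),

$$4X_t^{r(q)}\ge3.8X_t\ \text{ if }c_{r(q)}=0,\qquad 4X_t^{r(q)}\le1.06X_t\ \text{ otherwise}.$$

So the correct next line leads its layer by at least $X_t/2$.

At the end of the round, all other control gaps lie in $[X_t/2,18X_t]$. The total use is at most $50X_t$, and $f$ has increased by $\approx F_t$. The relative error in (7) is $O(\theta2^{-t})$ for $r\le2$, and $O(\theta)$ for $r=3$. For small $\theta$, this gives (I1)–(I3) at $t+1$.

*The tolerance.* The upper bounds on use hold after every step of a partial round. They give $S+f\le4F_t$ and $|n|\le100X_t$. The assumption on $S$ then gives

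$$|n|^{2/3}\le2^{14t}(100\cdot4^mS)^{2/3}\le\theta\,2^{14t}S\le\theta F_t .$$

Hence $\mathcal E(n)\le e_t$ holds before the next step. Induction on steps removes the provisional assumption.

For (a), consider the first round with the halting line. By (5), the use of its first mode is at most $e_t+1$, so its first phase cannot end. Thus $|n|\le100\cdot2^{21t}4^mS$, where $t$ is the halting time.

For (b), induction shows that an exact path has $\chi=0$ and is admissible. When a phase opens, $v_{j^-}-v_j\ge0$, and this difference then increases strictly. So the predecessor is not used again in that phase, and each phase is a single run. Finally, (6) follows from (I3) and $|n|\le100X_t$. ∎

#### Step 2: The social learning model

Number $J$ as $1,\dots,d$. The states are $0$, $h$ and the members of $J$. The observations are $\mathsf c$, $\mathsf u$, and $\mathsf s_j,\mathsf t_j$ for $j\in J$.

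Take rationals $\epsilon>0$ and $\kappa\in(0,1]$. Add a row $h$ to $A$, and an entry $v_h^0=\kappa S$, so that

$$v_h(n)=\kappa(S+f(n))-\chi(n).$$

Write $\mathrm{kl}(p,q)$ for the divergence between Bernoulli laws, and put

$$\nu=\epsilon^4,\qquad\gamma=\log(1+\epsilon^5),\qquad\rho=\mathrm{kl}(\nu,\nu/2).$$

Set $L_{jj}=1/2$. For $x\notin\{0,j\}$, let $L_{xj}\in(1.7,1.8)$ solve

$$\mathrm{kl}(\nu,\nu L_{xj})=\rho+\gamma A_{xj}.\tag{8}$$

A unique solution exists for small $\epsilon$. Indeed, $\mathrm{kl}(\nu,\nu L)/\nu\to L-1-\log L$, whose values at $1.7$, $1/2$ and $1.8$ are about $0.169$, $0.193$ and $0.212$. Exponentiating (8) shows that $L_{xj}$ is algebraic.

Define $B$ by the following table, where $x\in J$ in the last row and "rest" makes the row sum to one.

| State | $\mathsf c$ | $\mathsf u$ | $\mathsf s_j$ | $\mathsf t_j$ |
|---|---|---|---|---|
| $0$ | rest | $\epsilon$ | $\nu$ | $\epsilon^2$ |
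| $h$ | rest | $3\epsilon$ | $\nu L_{hj}$ | $\epsilon^2(1+j/d)$ |
| $x$ | $3/5$ | rest | $\nu L_{xj}$ | $\epsilon^2(1+j/d)+\epsilon^3(\mathbf 1_{x=j}-\mathbf 1_{x=j-1})$ |

We take $\epsilon$ sufficiently small in terms of $\mathcal M$, with $\epsilon\le1/(32R)$. From now on, $C$ denotes constants depending only on $\mathcal M$ and $\epsilon$. In particular, they do not depend on $\kappa$, $m$, $S$ or the policy. Expansions in powers of $\epsilon$ have constants depending only on $\mathcal M$.

For $x\neq0$, write

$$z_x=\log\frac{\pi(0)}{\pi(x)},\qquad\lambda_x=\frac{\pi(x)}{1-\pi(0)},\qquad L_x(y)=\frac{B_x(y)}{B_0(y)}.$$

Define the *score* $\sigma(y)=\sum_{x\ne0}\lambda_xL_x(y)$ and the *guard* $g=z_h-\min_{j\in J}z_j$.

By (2), a sensor prefers decision $2$ exactly when $p(2)-p(1)>1-\eta_y(0)/2$. The belief $\eta_y(0)$ decreases strictly with $\sigma(y)$. So $M(y):=M(2|y)$ equals $1$ below some score threshold and $0$ above it, with arbitrary values at ties. Any set $\{y:\sigma(y)\le\sigma(y_0)\}$ can be induced strictly with $p(1)=0$ and $p(2)\le1$. Every sensor that chooses $2$ is paid at least $1/2$.

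At every belief, the table gives

$$\sigma(\mathsf c)<\sigma(\mathsf t_1)<\dots<\sigma(\mathsf t_d),$$

and $\mathsf u$ has strictly the largest score. Also $0.6\le L_j(\mathsf c)\le0.61$ for $j\in J$, and $0.6\le L_h(\mathsf c)<1$. It follows that

$$\sigma(\mathsf s_j)\le\sigma(\mathsf c)\ \Rightarrow\ \lambda_j\ge\tfrac67,\qquad \lambda_j>\tfrac{12}{13}\ \Rightarrow\ \sigma(\mathsf s_j)<\sigma(\mathsf c).\tag{9}$$

In particular, at most one $\mathsf s_j$ can precede or tie with $\mathsf c$. Every decision rule is therefore of one of two types. We assign each rule a *use* $\alpha$ and a *disturbance* $w$.

- **Type I.** $M=\alpha\mathbf 1_{\mathsf s_j}+\beta\mathbf 1_{\mathsf c}$ with $\alpha,\beta\in[0,1]$, where $\alpha>0$ requires $\lambda_j\ge6/7$. Put $w=\alpha(1-\alpha)+\beta$.
- **Type II.** Any other rule. It has $M(\mathsf c)=1$, and either $M(\mathsf u)=0$ or $M\equiv1$ off $\mathsf u$. Put $\alpha=0$ and $w=1-M(\mathsf u)$.

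When $\alpha=0$, the index $j$ below is arbitrary.

**Lemma 7.** *In state $0$, conditionally on the public history, the increments $\Delta$ caused by one sensor satisfy*

$$|\mathbb E\Delta z_x-\alpha(\rho+\gamma A_{xj})|\le Cw,\qquad \operatorname{Var}\Delta z_x,\ \operatorname{Var}\Delta g\le C(\alpha+w),\tag{10}$$

$$\mathbb E\Delta g\le\alpha\gamma A_{hj}-w/C,\tag{11}$$

$$\mathbb E\Delta z_h\le C\alpha+4\epsilon\,\mathbb E[\text{payment}].\tag{12}$$

*Proof.* The increments are bounded by $C$, and one of the two decisions has probability at most $\alpha+w$. This gives the variance bounds. We will also use

$$D(B_0\|B_h)=(2-\log3)\epsilon+O(\epsilon^2)\le\epsilon .$$

Let $P_x$ be the probability of decision $2$ in state $x$. Then $r_x:=\mathbb E\Delta z_x=\mathrm{kl}(P_0,P_x)$.

*Type II.* Convexity and data processing give $0\le r_x\le wD(B_0\|B_x)$. The expected payment is at least $1/4$. This proves (10) and (12).

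Next, $1-P_0=w(\epsilon+O(\epsilon^2))$, while $1-P_i=w(0.4+O(\epsilon^2))$ for every $i\in J$. After decision $2$, all these $\Delta z_i$ are at least $0.3w/P_0$. After decision $1$, they are at least $\log\epsilon$. So the expected increment of $\min_{i\in J}z_i$ is at least $0.2w$. Since $r_h\le\epsilon w$, (11) follows.

*Type I.* Put

$$a_x=\frac{P_0}{P_x},\qquad b_x=\frac{1-P_0}{1-P_x},\qquad\psi_x(s)=\log s-L_x(\mathsf c)(s-1).$$

The function $r_x(\alpha,\beta)$ is continuous on the unit square. Away from the origin, differentiation gives

$$\partial_\beta r_x=B_0(\mathsf c)\,[\psi_x(a_x)-\psi_x(b_x)],\qquad \partial_\alpha^2r_x(\alpha,0)=\frac{\nu^2(L_{xj}-1)^2}{(1-\alpha\nu)(1-\alpha\nu L_{xj})^2}.\tag{13}$$

The ratios $a_x,b_x$ lie in $[1/C,C]$. Hence these derivatives, and likewise $\partial_\alpha r_x$, are bounded by $C$. Since $r_x(0,0)=0$ and $r_x(1,0)=\rho+\gamma A_{xj}$, we obtain (10). Moreover $r_h\le C\alpha+\beta\epsilon$, and the expected payment is at least $\beta/4$. This gives (12).

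Suppose $\alpha>0$. For $i\in J\setminus\{j\}$ we have $\pi(i)/\pi(j)\le1/6$, and $B_i(y)/B_j(y)\le3.6$ for all $y$. So $j$ still minimizes $z_i$ over $J$ after the decision. If $\alpha=0$, all $z_i$ with $i\in J$ have the same increment. In both cases,

$$\mathbb E\Delta g=\alpha\gamma A_{hj}-\Psi(\alpha,\beta),\qquad\Psi:=r_j-r_h+\alpha\gamma A_{hj}.$$

We have $\Psi(0,0)=\Psi(1,0)=0$. By (13), $\partial_\alpha^2\Psi(\alpha,0)\le-0.24\nu^2$, so

$$\Psi(\alpha,0)\ge0.12\,\nu^2\alpha(1-\alpha).$$

Three estimates control the derivative in $\beta$.

1. Since $a_j\in[1/L_j(\mathsf c),2]$, where $\psi_j$ decreases, $\psi_j(a_j)\ge\log2-0.61>0.08$.
2. Since $L_h(\mathsf c)=1-2\epsilon+O(\epsilon^2)$, the maximum of $\psi_h$ is $O(\epsilon^2)$.
3. We have $b_j\le\min\{1,b_h\}$ and $b_h\le1+\nu/(3\epsilon)\le1/L_h(\mathsf c)$. Also $\psi_j\le\psi_h$ on $(0,1]$, and $\psi_h$ increases up to $1/L_h(\mathsf c)$. Hence $\psi_j(b_j)\le\psi_h(b_j)\le\psi_h(b_h)$.

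Together with (13), these give $\partial_\beta\Psi\ge0.07$. Thus $\Psi\ge w/C$, which is (11). ∎

Two kinds of rules will be used for the upper bounds.

*Probe $j$* is $M=\mathbf 1_{\mathsf s_j}$. It has $\alpha=1$ and $w=0$, and gives every $z_x$ a drift of at least $0.16\nu$. Its expected payment in state $0$ is at most $\nu$. By (9), it can be induced strictly whenever

$$z_x-z_j\ge\log(13d)\qquad\text{for all }x\notin\{0,j\}.\tag{14}$$

*Nudge $j$* is the indicator of $\{y:\sigma(y)\le\sigma(\mathsf t_j)\}$. It is always available and has $\alpha=0$, $w=1$. The $\epsilon^3$ terms in the table telescope, so for $i\in J$,

$$P_i=\tfrac35+\epsilon^2\sum_{b\le j}(1+b/d)+\epsilon^3\mathbf 1_{i=j}+O(\epsilon^4).$$

In this range, the derivative of $\mathrm{kl}(P_0,\cdot)$ is $-5/3+O(\epsilon)$. Hence, in state $0$ and for $i,i'\in J$,

$$\mathbb E\Delta(z_i-z_j)\ge1.6\epsilon^3\quad(i\ne j),\qquad|\mathbb E\Delta(z_i-z_{i'})|\le1.7\epsilon^3.\tag{15}$$

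Under nudge $j$, $P_j$ differs from every other $P_x$ by at least $\epsilon^3/2$, and $P_0-P_h\ge\epsilon$. So the block of all $d$ nudges satisfies Lemma 4(d). This proves part 1 of the theorem.

#### Step 3: The prior and the sampling noise

Let $S=C_1 16^m$, where the integer $C_1$ is chosen after $\kappa$ and independently of $m$. We take $C_1$ large enough for Lemma 6 and for the requirements below. Choose a rational prior $\pi^{(m)}$ with

$$|z_x-S-\gamma v_x^0|\le1\qquad\text{for all }x\ne0.$$

It can be computed from $m$, and it has $\pi^{(m)}(0)\ge1-(d+1)e^{1-S}$.

Consider any policy, extended by zero offers after it stops. Let $n_j$ be the accumulated use of mode $j$, and let $W$ be the accumulated disturbance. Both are predictable.

Let $\mathcal G$ be the event that the $\mathbb P_0$-martingale parts of $g$ and of all $z_x$ are at all times at most $(S+|n|+W)^{3/5}$ in absolute value. By (10) and Lemma 5,

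$$\mathbb P_0(\mathcal G)\ge1-CS^{-1/5}.$$

Put $\xi=(S+|n|)^{3/5}$. Sum (10) and (11), and bound $W^{3/5}$ by a small multiple of $W$ plus a constant. On $\mathcal G$ we obtain, at all times,

$$|z_x-S-\rho|n|-\gamma v_x(n)|\le C(W+\xi),\tag{16}$$

$$g+\gamma\chi(n)+W/C\le\gamma\kappa(S+f(n))+C\xi.\tag{17}$$

#### Step 4: If the machine halts, every policy is expensive

Work on $\mathcal G$, just before a sensor with $\alpha>0$ in mode $j$. By (9), $z_j$ is the smallest of all the $z_x$, so $g\ge0$. Then (17) bounds both $W$ and $\chi$. Substituting in (16) gives

$$\max\Big\{v_j(n)-\min_{i\in J}v_i(n),\ \chi(n)\Big\}\le C_2\big(\kappa(S+f(n))+\xi\big),$$

with $C_2$ independent of $\kappa$.

Now fix a rational $\kappa\le\min\{1,\theta/(2C_2)\}$. This completes the definition of the model. For large $C_1$, we have $C_2\xi\le\theta S/2+|n|^{2/3}$ for all $n$. Therefore the sensors with $\alpha>0$ trace an admissible path, whatever the policy. By Lemma 6(a), $|n|\le N^*$ at all times on $\mathcal G$.

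Suppose the policy has error at most $\delta$. Let $\tau'$ be the earlier of $\tau$ and the first time that $|n|>N^*$. Then $\tau'=\tau$ on $\mathcal G$. For large $C_1$, we have $\mathbb P_0(\mathcal G)\ge3/4$ and $\pi^{(m)}(0)\ge1/2$.

By Lemma 4(c), for small $\delta$, the value of $z_h$ at time $\tau'$ exceeds $\Lambda/2$ with $\mathbb P_0$-probability at least $1/2$. Lemma 4(b) and (12) give

$$\frac\Lambda4\le O(1)+C(N^*+1)+4\epsilon\,\mathbb E_0\sum_{k\le\tau}p_k(a_k).$$

The first two terms on the right depend on neither $\delta$ nor the policy. Hence

$$K_-(\pi^{(m)})\ge\frac{\pi^{(m)}(0)}{16\epsilon}\ge\frac1{32\epsilon}\ge R .$$

This proves part 3.

#### Step 5: If the machine does not halt, one policy is cheap

The center follows an exact path. When the next mode on that path is $j$, it repeats nudge $j$ until (14) holds, and then buys probe $j$ once. Thus $n$ moves along the exact path, and $W$ counts the nudges. We show that on $\mathcal G$ there are few nudges.

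Because $A_{jj}=0$, the minimum of $v$ over $J$ never increases on an exact path. So the next mode $j$ has $v_j\le0$, while $v_h=\kappa(S+f)$. By (16), the case $x=h$ of (14) holds, for large $C_1$, as long as

$$W+\xi\le c_3(S+f),\tag{18}$$

where $c_3>0$ depends only on the model. Assume (18) up to the present time.

Charge each nudge to the run of the probe that it prepares. Let $W'$ be the number of nudges charged to earlier runs. For $i\in J\setminus\{j\}$ we have $v_i\ge v_j$. So (8) and (15) give, on $\mathcal G$,

$$z_i-z_j\ge1.6\epsilon^3(W-W')-1.7\epsilon^3W'-2(S+|n|+W)^{3/5}-2 .$$

A further nudge occurs only if the left side is below $\log(13d)$ for some such $i$. Consequently, throughout the run,

$$W\le3W'+C\xi .$$

By (6), $\xi\le C\,2^{12.6t}(4^mS)^{3/5}$ in round $t$. There are eight runs per round, and $3^8<2^{13}$. Iterating, and using (6) again, yields

$$W+\xi\le C\,2^{13t}(4^mS)^{3/5}\le C\,2^{-t}C_1^{-2/5}(S+f).\tag{19}$$

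For large $C_1$, this implies (18) at the next time. So (18) and (19) hold at all times, by induction.

After $k$ sensors, $k=|n|+W$. By (6) and (19), the round index tends to infinity and $W=o(k)$, uniformly on $\mathcal G$. Nudges have nonnegative drift, so on $\mathcal G$ every $z_x$ is at least $0.16\nu k-o(k)$.

Run this policy for $k=\lceil7\Lambda/\nu\rceil$ sensors, and then finish. The error is at most $\delta$. In state $0$ on $\mathcal G$, all $z_x$ reach $1.12\Lambda-o(\Lambda)$, so for small $\delta$ finishing costs nothing. The expected payment has three parts.

- Probes in state $0$ cost at most $\nu k=7\Lambda+O(1)$.
- Nudges in state $0$ on $\mathcal G$ cost $o(\Lambda)$.
- The event that $x\ne0$ or $\mathcal G$ fails has probability at most $CS^{-1/5}$. On it, the total payment is at most $C\Lambda$.

For large $C_1$, the third part is below $\Lambda/2$. Hence $K_+(\pi^{(m)})\le8$, which proves part 2. ∎

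## References

[1] S. Bhatt and V. Krishnamurthy, "Controlled sequential information fusion with social sensors," arXiv:1710.10546.

[2] A. Banerjee, "A simple model of herd behavior," *Quart. J. Econ.*, 1992.

[3] S. Bikhchandani, D. Hirshleifer and I. Welch, "A theory of fads, fashion, custom, and cultural change as informational cascades," *J. Polit. Econ.*, 1992.

[4] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, 1959.

[5] S. Nitinawarat and V. V. Veeravalli, "Controlled sensing for sequential multihypothesis testing with controlled Markovian observations and non-uniform control cost," arXiv:1310.1844.

[6] G. Vershinin, A. Cohen and O. Gurewitz, "Active sequential hypothesis testing with non-homogeneous costs," arXiv:2509.11632.

[7] L. Smith and P. Sørensen, "Pathological outcomes of observational learning," *Econometrica*, 2000.

[8] N. Kartik, S. Lee, T. Liu and D. Rappoport, "Beyond unbounded beliefs: How preferences and information interplay in social learning," *Econometrica*, 2024.

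[9] X. Chen, "Herding with multiple states," arXiv:2611.13632.

[10] L. Smith, P. Sørensen and J. Tian, "Informational herding, optimal experimentation, and contrarianism," *Rev. Econ. Stud.*, 2021.

[11] F. Brandl, W. Huang and A. Jain, "On the inefficiency of social learning," arXiv:2602.08812.

[12] J. Hązła, A. Jadbabaie, E. Mossel and M. A. Rahimian, "Reasoning in Bayesian opinion exchange networks is PSPACE-hard," *COLT*, 2019.

[13] O. Madani, S. Hanks and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artif. Intell.*, 2003.

[14] G. W. Brown, "Iterative solution of games by fictitious play," in *Activity Analysis of Production and Allocation*, 1951.

[15] E. Asarin, O. Maler and A. Pnueli, "Reachability analysis of dynamical systems having piecewise-constant derivatives," *Theoret. Comput. Sci.*, 1995.

[16] D. Gamarnik, "On deciding stability of constrained homogeneous random walks and queueing systems," *Math. Oper. Res.*, 2002.

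[17] G. P. Andrade, R. Frongillo and G. Piliouras, "No-regret learning in games is Turing complete," arXiv:2202.11871.

[18] ais523, "The Waterfall Model," Esolang wiki.

[19] J. Kiefer and J. Sacks, "Asymptotically optimum sequential inference and design," *Ann. Math. Statist.*, 1963.

[20] M. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.
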